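\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf A square-root law for data-driven control of\\ drifting linear systems over finite-rate channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the cost of not knowing a time-varying linear system that is controlled through a channel with a fixed finite alphabet.
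The plant is noise-free and its state is measured. Its matrices range over a known compact set, with nonempty interior, of controllable pairs with distinct nonzero eigenvalues.
The cost is the worst-case loss in the convergence exponent, relative to the time average of the optimal exponents of the frozen, known plants.
If the matrices drift by at most $\nu$ per step, the least loss of a deterministic coder-controller is of order $\sqrt\nu$ as $\nu\to0$.
If they jump with average dwell time $\tau$, it is of order $(\log\tau)/\tau$ as $\tau\to\infty$.
When both ends of the channel know the matrices, the losses are only $O(\nu)$ and $O(1/\tau)$.
The lower bounds hold even if the sensor knows the current matrices, and the upper bound for drift is attained using only quantized data.
Consequently, near a hyperbolic plant whose entropy equals the channel rate, a small margin $\varepsilon$ between the rate and the average entropy tolerates drift of order $\varepsilon^2$ and no more.
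\end{abstract}

\section{Introduction}\label{sec:intro}
Data-driven control replaces a model of the plant by measurements of its trajectories \cite{Willems,DePersis}.
When the measurements travel over a digital channel, they are subject to the data-rate theorem.
A known stabilizable linear system can be stabilized exponentially if the rate exceeds its entropy, the sum of the logarithms of the moduli of its unstable eigenvalues, and cannot be stabilized at a lower rate \cite{NairEvans,Tatikonda,Survey}.

Li and Yang \cite{LiYang} recently combined the two subjects.
They stabilize an unknown time-invariant plant from finitely quantized measurements, using a design stage that collects data and then a stabilization stage with a zooming quantizer.
Their rate condition is sufficient only, and they propose less conservative conditions and switched systems as further directions.
For a time-invariant plant the design stage is run once, so its bits do not affect the long-run rate.
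If the plant changes, old data expire, and learning competes with stabilization for the channel forever.
This raises a basic question: how much of the channel must be given up because the model is unknown?

Several lines of work bear on this question.
Sufficient rates for uncertain plants are given in \cite{Phat,Martins}, and supervisory control with quantized information is studied in \cite{Vu}.
Okano and Ishii \cite{Okano} prove that interval uncertainty raises the necessary rate, for scaled static quantizers and a structured class of controllers that do not refine the parameter intervals.
The invariance feedback entropy of \cite{Tomar} characterizes minimal rates for general uncertain systems.
For switched systems with known modes, finite sufficient rates under dwell-time conditions appear in \cite{Liberzon,YangLiberzon,Berger}.
For a constant unknown plant, \cite{Han} shows that $\Theta(\log T)$ bits are necessary and sufficient for optimal LQR regret, in an architecture that transmits models instead of states.
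In universal source coding, a logarithmic cost per parameter change is classical \cite{Merhav}.
We know of no earlier result that identifies how the required rate depends on the speed of the parameter variation when arbitrary learning coder-controllers are allowed.

We find the order of this dependence for noise-free plants whose matrices range over a compact set, with nonempty interior, of controllable pairs with distinct nonzero eigenvalues.

First, we construct coder-controllers that alternate design and stabilization stages over one fixed alphabet.
They lose $O(\sqrt\nu)$ in the convergence exponent under drift $\nu$, and $O((\log\tau)/\tau)$ under jumps with average dwell time $\tau$.
The scheme for drift uses only quantized data. The scheme for jumps lets the sensor process its own unquantized samples.

Second, we prove that no deterministic coder-controller improves either order in the worst case.
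This is the main contribution.
The usual volume argument follows one parameter path, so it applies equally to a controller that knows the path and cannot detect a cost of ignorance.
We compare paths that have the same total expansion but accumulate it at different times.
An efficient code must give them almost disjoint sets of symbol sequences.
Thus the channel carries information about the plant, whether or not the controller is designed to identify a model.

Section~\ref{sec:pre} formulates the problem and states the main result.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:thr} derives stabilization thresholds and gives an example, and Section~\ref{sec:end} lists open questions.

\emph{Notation:}
Logarithms have base $2$.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm of a vector and its induced matrix norm, and $\|M\|_{\max}$ for the largest absolute entry of $M$.
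The standard basis vectors are $e_i$, and $\vol$ is Lebesgue outer measure.
The letters $c,C$ denote positive constants that may change between occurrences.
They depend only on the parameter set, the alphabet size and, where one is fixed, the nominal plant.

\section{Problem formulation}\label{sec:pre}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=A(k)x(k)+B(k)u(k),\qquad x(0)=x_0,\qquad \|x_0\|\le E_0,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and a known $E_0>0$.
The \emph{parameter path} $\theta(k):=[A(k)\ B(k)]$ is unknown and takes values in a known set $\Theta$.
The following assumption is in force throughout.

\begin{asm}\label{asm}
The set $\Theta$ is compact and has nonempty interior.
For each $[A\ B]\in\Theta$, the pair $(A,B)$ is controllable and $A$ has $n$ distinct nonzero eigenvalues.
\end{asm}

The last two properties hold on an open dense set of pairs. The set $\Theta$ need not be small or admit a common stabilizing gain.
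We consider two classes of paths in $\Theta$.
\begin{itemize}
\item The \emph{drift class} $\cD_\nu$ consists of the paths with $\|\theta(k+1)-\theta(k)\|\le\nu$ for all $k$.
\item A \emph{jump} is a time $k$ with $\theta(k)\ne\theta(k-1)$. The \emph{jump class} $\cJ_\tau$ consists of the paths with average dwell time $\tau$ \cite{Hespanha}: for some $N_0$, every interval of length $t$ contains at most $N_0+t/\tau$ jumps.
\end{itemize}

\subsection{Quantization scheme}
Fix an integer $N\ge2$, and let $R:=\log N$ be the channel rate.
A \emph{coder-controller} is a sequence of deterministic maps
\[
(x(0),\dots,x(k))\mapsto s(k)\in\{1,\dots,N\},\qquad (s(0),\dots,s(k))\mapsto u(k).
\]
The maps may depend on $\Theta$, $N$, $E_0$, and $\nu$ or $\tau$. They are otherwise arbitrary.

A coder-controller \emph{uses only quantized data} if $s(k)$ just reports which of at most $N$ intervals contains one linear functional of $x(k)$, where the functional and the intervals are determined by the earlier symbols.
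Such a sensor stores no unquantized samples.

\subsection{Control objective and main result}
Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and define
\[
h(A):=\sum_{i=1}^n\log\max\{1,|\lambda_i|\},\qquad
\gamma(A):=\max_{1\le j\le n}\left(\frac{|\lambda_1\cdots\lambda_j|}{N}\right)^{1/j}.
\]
Equivalently, $\gamma(A)$ is the unique positive solution of
\begin{equation}\label{eq:gamma}
\prod_{i=1}^n\max\{1,|\lambda_i|/\gamma(A)\}=N.
\end{equation}
By the data-rate theorem \cite{NairEvans}, it is the infimum of the convergence factors attainable at rate $R$ for the known time-invariant plant $(A,B)$.
Note that $\gamma(aA)=a\gamma(A)$ for $a>0$.
Simple eigenvalues depend smoothly on the matrix, so $\log\gamma$ is bounded and Lipschitz on $\Theta$.

The \emph{loss} of a class $\cP$ of paths is
\[
\cL(\cP):=\inf\ \sup_{\theta(\cdot)\in\cP,\ \|x_0\|\le E_0}\ \limsup_{T\to\infty}\frac1T\left(\log\|x(T)\|-\sum_{k<T}\log\gamma(A(k))\right),
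\]
where the infimum is over all coder-controllers.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, there are $c,C>0$ such that, for all sufficiently small $\nu>0$ and all sufficiently large $\tau$,
\[
c\sqrt\nu\le\cL(\cD_\nu)\le C\sqrt\nu,\qquad
c\,\frac{\log\tau}{\tau}\le\cL(\cJ_\tau)\le C\,\frac{\log\tau}{\tau}.
\]
The lower bounds remain valid if the sensor is told $\theta(k)$ at time $k$.
If the controller is told as well, the two losses are at most $C\nu$ and $C/\tau$, respectively.
\end{thm}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:drift}--\ref{thm:lower} and Proposition~\ref{prop:known} below.

\section{Data-driven stabilization}\label{sec:upper}
We repeat two stages, in the spirit of \cite{LiYang}.
Under drift, a model of accuracy $\sqrt\nu$ stays that accurate, up to a factor of two, for $1/\sqrt\nu$ steps.
It therefore suffices to lose only a bounded factor in the state over such a period, including the renewal of the model.

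For each $\hat\theta=[\hat A\ \hat B]\in\Theta$, fix a gain $K$ such that $A_K:=\hat A+\hat BK$ satisfies $A_K^n=0$.
Pole placement can be done continuously near each controllable pair, so by compactness we may take $\|K\|\le C$.

\subsection{Quantized data collection}
The design stage halves the model error. Its duration, and the factor by which it enlarges the state bound, do not depend on the accuracy already reached.

\begin{lem}\label{lem:design}
There are constants $C_0,T_d$ with the following property.
Let $\theta(\cdot)\in\cD_\nu$ and $C_0\nu\le\eta\le2\diam\Theta$.
Suppose that at time $t$ both ends of the channel know $\hat\theta\in\Theta$ and $E>0$ with $\|\theta(t)-\hat\theta\|\le\eta$ and $\|x(t)\|\le E$.
Then $T_d$ steps using only quantized data produce $\hat\theta'\in\Theta$ such that
\[
\|\theta(t+T_d)-\hat\theta'\|\le\eta/2,\qquad \|x(t+T_d)\|\le CE.
\]
During these steps $\|x(k)\|\le CE/\eta$.
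\end{lem}

\begin{proof}
Let $M(\theta):=[B\ AB\ \cdots\ A^nB]$.
The controllability matrices $Z,Z'$ of two pairs in $\Theta$ satisfy
$(A-A')Z=(AZ-A'Z')-A'(Z-Z')$,
and the smallest singular value of $Z$ is bounded away from zero.
Hence, for some $C_1$,
\begin{equation}\label{eq:markov}
C_1^{-1}\|\theta-\theta'\|\le\|M(\theta)-M(\theta')\|_{\max}\le C_1\|\theta-\theta'\|\qquad\text{on }\Theta.
\end{equation}
We locate each entry of $M(\theta(t))$ by $b$ bisections, where $2^b\ge16C_1^2$.
Each bisection uses one probe of $2n+1$ steps, so $T_d:=(2n+1)\,b\,nm(n+1)$.

Consider the entry $f=e_i^\top A(t)^lB(t)e_j$, where $0\le l\le n$.
Let a probe start at time $t'$ with a known bound $\|x(t')\|\le E'$.
Put $\bar u:=E'/(\kappa\eta)$, where $\kappa>0$ is chosen below.
Apply the input $\bar ue_j$, then $n$ zero inputs, and then the $n$ inputs
\[
\bar u\,KA_K^{\,i'}\hat A^n\hat Be_j,\qquad i'=0,\dots,n-1.
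\]
The parameters stay within $T_d\nu$ of $\theta(t)$. Therefore
\begin{equation}\label{eq:probe}
\left|x_i(t'+l+1)/\bar u-f\right|\le C(\kappa\eta+T_d\nu),
\end{equation}
with $C$ independent of $\kappa$ and $C_0$.
Choose $\kappa$ small and then $C_0$ large, so that the right-hand side is at most $\eta/(16C_1)$ and $T_d\nu\le\eta/4$.
The probe takes the model $\hat\theta$ from the origin back to the origin, so
\[
\|x(t'+2n+1)\|\le C\bigl(E'+\bar u(\eta+T_d\nu)\bigr)\le CE'.
\]
During the probe the state is bounded by $C(E'+\bar u)\le CE'/\eta$.
The number of probes is fixed, which gives both state bounds.

By \eqref{eq:markov}, $f$ initially lies in a known interval of half-length $C_1\eta$.
In each probe the sensor compares $x_i(t'+l+1)/\bar u$ with the midpoint of the current interval, and the indicated half is kept.
By \eqref{eq:probe} and induction, $f$ stays within $\eta/(16C_1)$ of the current interval.
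The final midpoint is thus within $\eta/(8C_1)$ of $f$.

Choose $\hat\theta'\in\Theta$ so that $M(\hat\theta')$ is closest in $\|\cdot\|_{\max}$ to the matrix of final midpoints.
Then $\|M(\hat\theta')-M(\theta(t))\|_{\max}\le\eta/(4C_1)$, and so $\|\hat\theta'-\theta(t)\|\le\eta/4$.
Adding the drift $T_d\nu\le\eta/4$ completes the proof.
\end{proof}

\subsection{Quantized feedback stabilization}\label{ssec:track}
The stabilization stage is a zooming quantizer \cite{Brockett} in rotating eigencoordinates \cite{Tatikonda}, with a margin for the model error.
Fix $\hat\theta\in\Theta$ and $\eta\in[0,1]$.
Count time from the start of the stage, and let $\|x(0)\|\le E$.

The real Jordan form gives $\hat A=V\Lambda OV^{-1}$.
Here $\Lambda=\diag(|\lambda_1|,\dots,|\lambda_n|)$, and $O$ is a block-diagonal matrix of signs and planar rotations that commutes with $\Lambda$.
By Assumption~\ref{asm} we may take $\|V^{-1}\|\le1$ and $\|V\|\le C$.
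The matrices $S_k:=O^{-k}V^{-1}$ satisfy $S_{k+1}\hat AS_k^{-1}=\Lambda$.
With a constant $C_2\ge1$ to be chosen, put
\[
\gamma:=\gamma(\hat A),\qquad \delta:=C_2\eta,\qquad W_k:=(\gamma+\delta)^kE.
\]

The quantization range at time $k$ is the box
\[
\mathcal R_k:=\bigl\{x:\ |e_i^\top S_k(x-\bar x(k))|\le w_i(k)\text{ for all }i\bigr\},
\]
starting from $\bar x(0)=0$ and $w_i(0)=E$.
The quantizer cuts a coordinate with the largest $w_i(k)$ into $N$ equal intervals, numbered in increasing order. Values outside the range are assigned to the nearest interval.
Let $\hat x(k)$ be the center, and $w_i'(k)$ the half-widths, of the cell named by $s(k)$.
The input and the updates are
\begin{equation}\label{eq:update}
u(k)=K\hat x(k)+\tilde u(k),\qquad \bar x(k+1)=A_K\hat x(k),\qquad w_i(k+1)=|\lambda_i|w_i'(k)+\delta W_k.
\end{equation}
The term $\tilde u(k)$ is any vector of norm at most $\eta W_k$. It is zero except in Section~\ref{ssec:jump}.
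Call step $k$ \emph{consistent} if $x(k+1)=A'x(k)+B'u(k)$ for some $[A'\ B']$ within distance $\eta$ of $\hat\theta$.

\begin{lem}\label{lem:track}
For suitable constants $C_2,C_3$, the following hold.
\begin{enumerate}[(i)]
\item For arbitrary symbols, $w_i(k)\le N^{n+1}W_k$ and $\|\bar x(k)\|+\|u(k)\|\le CW_k$.
\item Suppose that all steps before time $k$ are consistent and that their symbols come from the quantizer. Then $x(k)\in\mathcal R_k$ and $\|x(k)\|\le CW_k$.
\item If, in addition, $\eta>0$ is sufficiently small, every run of the symbol $1$ in $s(0),\dots,s(k-1)$ has length at most $C_3\log(1/\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We use the standard argument for serving the longest queue.
Let $\Pi_k:=\prod_i\max\{1,w_i(k)/W_k\}$, and define $\Pi_k'$ in the same way from $w_i'(k)$.
Since
\[
\frac{w_i(k+1)}{W_{k+1}}=\frac{|\lambda_i|w_i'(k)+\delta W_k}{\gamma W_k+\delta W_k}
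\le\max\left\{1,\frac{|\lambda_i|}{\gamma}\,\frac{w_i'(k)}{W_k}\right\},
\]
\eqref{eq:gamma} gives $\Pi_{k+1}\le N\Pi_k'$.
If $\max_iw_i(k)\ge NW_k$, then $\Pi_k'=\Pi_k/N$. Otherwise $\Pi_k'\le N^n$.
As $\Pi_0=1$, we obtain $\Pi_k\le N^{n+1}$ for all $k$.
This bounds the widths and gives $\|\hat x(k)-\bar x(k)\|\le CW_k$.
Moreover,
\[
\hat x(k)=\sum_{j=0}^{\min\{k,n-1\}}A_K^j\bigl(\hat x(k-j)-\bar x(k-j)\bigr),
\]
and $W_{k+1}\ge cW_k$. This proves (i), with $C$ independent of $C_2$.

(ii) Let $z(k):=S_k(x(k)-\bar x(k))$.
If $x(k)\in\mathcal R_k$, then $\|x(k)\|\le CW_k$ by (i).
If step $k$ is also consistent, then
\begin{equation}\label{eq:z}
z(k+1)=\Lambda S_k(x(k)-\hat x(k))+d(k),\qquad \|d(k)\|\le C\eta W_k\le\delta W_k/2,
\end{equation}
where the last inequality fixes $C_2$.
By \eqref{eq:update}, $x(k+1)\in\mathcal R_{k+1}$, and (ii) follows by induction.

(iii) Let $y(j):=z_1(j)+w_1(j)\in[0,2w_1(j)]$ be the distance to the lower face in the first coordinate.
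If $s(j)=1$, the selected cell has the same lower end in that coordinate as $\mathcal R_j$.
Then \eqref{eq:z} gives $y(j+1)\ge|\lambda_1|y(j)+\delta W_j/2$.
A run of length $t$ starting at $j$ therefore implies
\[
|\lambda_1|^{t-1}\delta W_j/2\le y(j+t)\le2N^{n+1}(\gamma+\delta)^tW_j.
\]
By \eqref{eq:gamma}, $|\lambda_1|\ge N^{1/n}\gamma$, so $|\lambda_1|/(\gamma+\delta)\ge N^{1/(2n)}$ for small $\eta$.
Hence $N^{t/(2n)}\le C/\eta$.
\end{proof}

\subsection{Convergence under drift}
\begin{thm}\label{thm:drift}
For each sufficiently small $\nu>0$, a coder-controller using only quantized data achieves
\[
\|x(T)\|\le\nu^{-C}\,2^{C\sqrt\nu\,T}E_0\prod_{k<T}\gamma(A(k))
\]
for every path in $\cD_\nu$, every $\|x_0\|\le E_0$ and every $T$.
\end{thm}

\begin{proof}
Start from any $\hat\theta\in\Theta$ and $\eta=\diam\Theta$.
Applying Lemma~\ref{lem:design} at most $C\log(1/\nu)$ times reduces the error bound to at most $\sqrt\nu$.
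This contributes a factor $\nu^{-C}$ to the estimate.

Then repeat the following period.
Run the stabilization stage for $T_s:=\lfloor1/\sqrt\nu\rfloor$ steps with $\eta=2\sqrt\nu$.
The model error is at most $\sqrt\nu+T_s\nu\le\eta$, so all these steps are consistent.
Next apply Lemma~\ref{lem:design} once, which restores the error bound $\sqrt\nu$.

By Lemmas~\ref{lem:design} and~\ref{lem:track}, a period multiplies the known state bound by $C(\gamma(\hat A)+\delta)^{T_s}$.
At each stabilization step,
\[
\log(\gamma(\hat A)+\delta)\le\log\gamma(A(k))+C\sqrt\nu.
\]
Since $T_s\sqrt\nu\le1$ and $T_d$ is fixed, the multiplier is at most $C$ times the product of $\gamma(A(k))$ over the period.
At most $2\sqrt\nu\,T$ periods are completed by time $T$.
The unfinished period contributes an additional factor of at most $C/\sqrt\nu$.
\end{proof}

\subsection{Convergence under jumps}\label{ssec:jump}
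Let $T_0:=m(n+1)+n$.
A window of $T_0$ inputs is \emph{persistently exciting} of order $n+1$ if its Hankel matrix with $n+1$ block rows, which is square, is nonsingular.

\begin{lem}[{\cite[Cor.~2]{Willems}}]\label{lem:pe}
If a controllable time-invariant plant is driven by such a window, the corresponding $T_0$ vectors $(x(k),u(k))$ span $\R^{n+m}$.
In particular, exactly one pair $[A\ B]$ explains these $T_0$ steps.
\end{lem}

\begin{thm}\label{thm:jump}
Let $J(T)$ be the number of jumps before time $T$.
For each sufficiently large $\tau$, a coder-controller achieves
\[
\|x(T)\|\le\tau^{C(J(T)+1)}\,2^{CT/\tau}E_0\prod_{k<T}\gamma(A(k))
\]
for every path in $\Theta$, every $\|x_0\|\le E_0$ and every $T$.
\end{thm}

\begin{proof}
In the scheme below the controller may choose each input from a ball of positive radius.
We use this freedom to make every window of $T_0$ inputs persistently exciting.
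The Hankel determinant is a nonzero polynomial in the inputs: the impulses $e_j$ at times $j(n+1)-1$, $j=1,\dots,m$, give a permutation matrix.
The controller chooses $u(k)$ so that the determinant of each window containing $k$ remains a nonzero polynomial in the inputs not yet chosen.
This excludes only a null set.

Put $\eta:=1/\tau$ and $T_a:=\lceil C_3\log\tau\rceil+2$.
Each period starts with a known state bound $E$ and has two stages.

In the design stage the inputs have norm at most $E$.
After $T_0$ steps the sensor selects a pair in $\Theta$ that explains them, or any pair in $\Theta$ if none does.
It transmits a nearest point $\hat\theta$ of a fixed $\eta$-net of $\Theta$.
The stage takes at most $C\log\tau$ steps, and the state remains bounded by $\tau^CE$.

The stabilization stage of Section~\ref{ssec:track} starts from this bound.
After each step the sensor tests whether some pair within $\eta$ of $\hat\theta$ explains the last $T_0$ steps.
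From the first failure onward it sends the symbol $1$.
The period ends once $T_a$ consecutive $1$'s have been sent in this stage.

All steps that pass the test are consistent.
By Lemma~\ref{lem:track}(iii), the period can end only after a failure, and it ends within $T_a$ steps of that failure.
Lemma~\ref{lem:track}(ii) bounds the state before the failure.
For arbitrary symbols, Lemma~\ref{lem:track}(i) gives
\[
\|x(k+1)\|/W_{k+1}\le C\bigl(\|x(k)\|/W_k+1\bigr).
\]
Thus $\|x(k)\|\le\tau^CW_k$ throughout the stage and at its end. This bound starts the next period.

If the parameters are constant during a period, Lemma~\ref{lem:pe} shows that $\hat\theta$ is within $\eta$ of them, and no test fails.
So each completed period contains a jump, and at most $J(T)+1$ periods have begun by time $T$.
Consequently, $\|x(T)\|$ is at most $\tau^{C(J(T)+1)}E_0$ times the product of $\gamma(\hat A)+\delta$ over the stabilization steps before $T$.

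Suppose that the test after step $k$ passes and that its window contains no jump.
Then $\|\theta(k)-\hat\theta\|\le\eta$ by Lemma~\ref{lem:pe}, and hence
$\log(\gamma(\hat A)+\delta)\le\log\gamma(A(k))+C/\tau$.
There are at most $C(J(T)+1)\log\tau$ other steps, including those of the design stages.
Each of them changes the comparison with $\prod_{k<T}\gamma(A(k))$ by a bounded factor.
\end{proof}

\subsection{Comparison with known parameters}
\begin{prop}\label{prop:known}
If both ends of the channel know $\theta(k)$ at time $k$, the loss is at most $C/\tau$ on $\cJ_\tau$ and, for sufficiently small $\nu$, at most $C\nu$ on $\cD_\nu$.
\end{prop}

\begin{proof}
For jumps, restart the stabilization stage with $\hat\theta=\theta(k)$ and $\eta=0$ at each jump.
By Lemma~\ref{lem:track}, a restart costs a bounded factor.

For drift, use $\hat\theta=\theta(k)$ at every step, without restarting.
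The eigenvalues are uniformly separated.
Continuing the unit eigenvectors along the path therefore gives $A(k)=V_k\Lambda_kO_kV_k^{-1}$ with a fixed block structure, bounded $V_k^{\pm1}$, and $\|V_{k+1}-V_k\|\le C\nu$.
Rescale so that $\|V_k^{-1}\|\le1$, and put $S_k:=(O_{k-1}\cdots O_0)^{-1}V_k^{-1}$. Then
\[
\|S_{k+1}A(k)S_k^{-1}-\Lambda_k\|\le C\nu.
\]
Let $W_{k+1}:=(\gamma(A(k))+\delta)W_k$ and $\bar x(k+1):=(A(k)+B(k)K)\hat x(k)$.
The proof of $\Pi_k\le N^{n+1}$ uses only \eqref{eq:gamma} at each step, so it is unchanged.
Also, \eqref{eq:z} holds with $\delta=C\nu$, and hence $x(k)\in\mathcal R_k$.

Recompute $K$ every $n$ steps.
The product of the matrices $A(k)+B(k)K$ over these $n$ steps has norm at most $C\nu$, so
\[
\|\bar x(jn+n)\|/W_{jn+n}\le C\nu\,\|\bar x(jn)\|/W_{jn}+C.
\]
For small $\nu$ it follows that $\|x(k)\|\le CW_k$ for all $k$, which proves the claim.
\end{proof}

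\section{Lower bounds for arbitrary coder-controllers}\label{sec:lower}
In this section $s(k)$ may also depend on $\theta(0),\dots,\theta(k)$.

\begin{thm}\label{thm:lower}
Let $[A_0\ B_0]$ be an interior point of $\Theta$.
For sufficiently small $\nu>0$ and sufficiently large $\tau$, let $(\cP,g,\sigma)$ be either
\[
(\cD_\nu,\ \sqrt\nu,\ \nu^2)\qquad\text{or}\qquad(\cJ_\tau,\ (\log\tau)/\tau,\ 1/\tau).
\]
For every coder-controller there are an initial state with $\|x_0\|\le E_0$ and a path in $\cP$ with $B(k)\equiv B_0$ such that
\begin{align}
\limsup_{T\to\infty}\frac1T\log\|x(T)\|&\ge\log\gamma(A_0)+cg,\label{eq:low1}\\
\frac1T\sum_{k<T}\log\gamma(A(k))&\le\log\gamma(A_0)+C\sigma\qquad\text{for all }T\ge1.\label{eq:low2}
\end{align}
The constants, and the ranges of $\nu$ and $\tau$, can be kept when $A_0$ is replaced by $\alpha A_0$ with $\alpha$ in a neighborhood of $1$.
\end{thm}

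In both cases $\sigma=o(g)$, so this gives the lower bounds in Theorem~\ref{thm:main}.

The proof uses a \emph{dip}, in which the plant first expands less than $A_0$, then waits, and then makes up the deficit.
During the wait, a dipped and an undipped trajectory of moderate size can produce the same symbols only if they are very close.
If the dipped states fill a large volume, making up the deficit amplifies it.
If they fill a small volume, most undipped states need other symbols.
Either way the total volume grows faster than it does for a known plant.

We first define this total volume, then prove that it forces the state to grow, and finally fit the dips into the two classes.

\subsection{Volume of a family of histories}
Let $\gamma_0:=\gamma(A_0)$, and let $r\ge1$ be the number of eigenvalues of $A_0$ with modulus greater than $\gamma_0$.
In suitable coordinates $A_0=\gamma_0\diag(F,F')$, where $F\in\R^{r\times r}$ has all its eigenvalues outside the closed unit disk.
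By \eqref{eq:gamma}, $|\det F|=N$.
We use $B(k)=B_0$ and
\[
A(k)=a_k\gamma_0\diag\bigl(F(I+\Delta_k),F'\bigr),\qquad a_k>0.
\]
Let $\xi(k)$ consist of the first $r$ coordinates of $\gamma_0^{-k}x(k)$. Then
\begin{equation}\label{eq:xi}
\xi(k+1)=a_kF(I+\Delta_k)\xi(k)+v(k),
\end{equation}
where $v(k)$ is a function of $s(0),\dots,s(k)$ alone.
A step is \emph{nominal} if $(a_k,\Delta_k)=(1,0)$, \emph{scaled by $a$} if $(a_k,\Delta_k)=(a,0)$, and \emph{perturbed} if $a_k=1$ and $\|\Delta_k\|_\infty\le\sigma$.

Fix the coder-controller and an initial state with $\xi(0)\ne0$.
A \emph{history at time $k$} is a choice of the first $k$ steps.
It determines $\xi(k)$ and the \emph{word} $s(0)\cdots s(k-1)$.

Fix a history at time $k_0$, and let $\cF$ be a family of its extensions to time $k$.
For a word $\omega$, let $\cF_\omega\subset\R^r$ be the set of values of $\xi(k)$ over the members of $\cF$ with that word.
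At most $N^{k-k_0}$ words occur. Define the \emph{mass}
\[
\mu(\cF):=N^{-(k-k_0)}\sum_\omega\vol(\cF_\omega).
\]
Since $\vol$ is outer measure, no measurability of the coder is needed.
Write $Q:=[-1,1]^r$. The mass has four properties.
\begin{enumerate}[(M1)]
\item If all states of the family lie in $\rho Q$, then $\mu(\cF)\le(2\rho)^r$.
\item Mass is additive over families at the same time that have no word in common.
\item Extending every history by a step scaled by $a$ multiplies the mass by at least $a^r$.
\item If perturbed steps are chosen so that $(I+\Delta_k)\xi(k)$ ranges over a set $G_\omega$ for each word $\omega$, the extended family has mass at least $N^{-(k-k_0)}\sum_\omega\vol(G_\omega)$.
\end{enumerate}
The first two are immediate.
For (M3), let $\cF^+$ be the extended family.
By \eqref{eq:xi}, the set $aF\cF_\omega$ is covered by one translate of each of the sets $\cF^+_{\omega s}$, $s=1,\dots,N$.
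Hence $a^rN\vol(\cF_\omega)\le\sum_s\vol(\cF^+_{\omega s})$, and summing over $\omega$ gives (M3).
The same argument applied to $FG_\omega$ gives (M4).

Rank-one choices of $\Delta$ show that
\begin{equation}\label{eq:fat}
\{(I+\Delta)\xi:\ \|\Delta\|_\infty\le\sigma\}=\xi+\sigma\|\xi\|_\infty Q.
\end{equation}

\subsection{Growth over one round}
Let $q$ be an integer and $\Gamma:=2^rq$, and assume that
\begin{equation}\label{eq:q}
q\ge8,\qquad 2\Gamma\sigma\le1.
\end{equation}
Let $b_1,\dots,b_p\in(0,1]$ satisfy $(b_1\cdots b_p)^r=1/\Gamma$.
Since $F^{-1}$ is Schur stable, there is an integer $L$ with
\begin{equation}\label{eq:L}
2\le L\le C\log(1/\sigma),\qquad \|F^{-L}\|_\infty\le\sigma^4/2.
\end{equation}

A \emph{slot} consists of $\ell:=2p+L$ steps, and a \emph{cycle} consists of $q$ slots.
A slot is a \emph{dip} if it contains, in order:
\begin{itemize}
\item a descent of $p$ steps scaled by $b_1,\dots,b_p$;
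\item one perturbed step and $L-1$ nominal steps;
\item an ascent of $p$ steps scaled by $1/b_1,\dots,1/b_p$.
\end{itemize}
Put
\[
\zeta:=\frac{\log(1/\sigma)}{\log(q/4)}\ge1,\qquad n_c:=\lfloor2r\zeta\rfloor+1.
\]
A \emph{round} consists of an opening cycle and $n_c$ further cycles.
The opening cycle has one perturbed step followed by nominal steps.
In each further cycle at most one slot is a dip, and all other steps are nominal.
The \emph{checkpoints} are the end of the round and the times $p+L$ steps into each slot of the further cycles.

\begin{lem}\label{lem:round}
Every history at time $k_0$ with $\xi(k_0)\ne0$ can be extended by a round, stopped at one of its checkpoints $k$, so that
\[
\|\xi(k)\|_\infty\ge\|\xi(k_0)\|_\infty/\sigma.
\]
\end{lem}

\begin{proof}
Rescale $\xi$ and $v$ so that $\|\xi(k_0)\|_\infty=1$.
Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
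\|\xi(k)\|_\infty<1/\sigma\qquad\text{at every checkpoint of every possible round.}
\end{equation}

\emph{Step 1: one slot.}
Let $\cF$ be a family at the start of a slot of a further cycle, whose members have not yet dipped in that cycle.
We construct a family $\cF^1$ of extensions by a dip, a family $\cF^0$ of nominal extensions, and a number $\beta\ge0$.
The two families will have no word in common, and
\begin{equation}\label{eq:split}
\beta\ge\mu(\cF)-\Gamma(2\sigma^2)^r,\qquad
\mu(\cF^1)\ge\beta,\qquad
\mu(\cF^0)\ge\mu(\cF)-\beta/q.
\end{equation}

Extend $\cF$ by the descent, which ends at a time $t$.
By (M3), the resulting mass is at least $\mu(\cF)/\Gamma$.
Discard the histories with $\|\xi(t)\|_\infty<\sigma^2$. By (M1), this removes mass at most $(2\sigma^2)^r$.
Let $D_\omega$ be the set of remaining states with word $\omega$, and define
\[
G_\omega:=D_\omega+\sigma^3Q,\qquad \beta:=\Gamma N^{-(t-k_0)}\sum_\omega\vol(G_\omega).
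\]
These sets are bounded, so $\beta$ is finite. The first inequality in \eqref{eq:split} holds because $D_\omega\subset G_\omega$.

Extend the remaining histories by all perturbed steps for which $(I+\Delta_t)\xi(t)\in G_\omega$.
By \eqref{eq:fat}, every point of $G_\omega$ is attained.
Complete the dip, and call the result $\cF^1$.
By (M4) the mass after the perturbed step is at least $\beta/\Gamma$, and then (M3) gives $\mu(\cF^1)\ge\beta$.

Next extend $\cF$ nominally to time $t$, which does not decrease its mass.
Discard each history whose word $\omega$ and state satisfy $\xi(t)\in D_\omega+2\sigma^3Q$.
This set is a union of $2^r$ translates of $G_\omega$, so the mass removed is at most $2^r\beta/\Gamma=\beta/q$.
Extend the other histories nominally to the end of the slot, and call the result $\cF^0$.
The last inequality in \eqref{eq:split} follows.

Suppose that a member of $\cF^0$ with trajectory $\xi^0$ and a member of $\cF^1$ with trajectory $\xi^1$ have the same word.
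Let $\omega$ be its part before time $t$.
The two members receive the same inputs, so
\[
\xi^0(t+L)-\xi^1(t+L)=F^L\bigl(\xi^0(t)-(I+\Delta_t)\xi^1(t)\bigr).
\]
The time $t+L$ is a checkpoint. By \eqref{eq:L} and \eqref{eq:contra},
\[
\|\xi^0(t)-(I+\Delta_t)\xi^1(t)\|_\infty\le\frac{\sigma^4}{2}\cdot\frac2\sigma=\sigma^3.
\]
Thus $\xi^0(t)\in G_\omega+\sigma^3Q=D_\omega+2\sigma^3Q$, and the first history was discarded.
Hence $\cF^0$ and $\cF^1$ have no word in common.

\emph{Step 2: one cycle.}
Let a family at the start of a further cycle have mass $\mu_0\ge(2\sigma)^r$.
Apply Step~1 to the $q$ slots in turn, each time continuing with $\cF^0$.
This gives numbers $\beta_1,\dots,\beta_q$ with sum $\Sigma$.
Extend each of the $q$ dipped families nominally to the end of the cycle.

These families have pairwise no word in common. Indeed, the later ones descend from a family $\cF^0$ that shares no word with the earlier one.
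By (M2) and (M3), their union has mass at least $\Sigma$.
By \eqref{eq:q}, $\Gamma(2\sigma^2)^r\le\mu_0/2$. Hence \eqref{eq:split} gives
\[
\beta_i\ge\mu_0-\frac1q\sum_{j<i}\beta_j-\frac{\mu_0}2\ge\frac{\mu_0}{2}-\frac\Sigma q.
\]
Summing over $i$ yields $\Sigma\ge q\mu_0/4$.
So a cycle multiplies the mass by at least $q/4\ge2$.

\emph{Step 3: the round.}
By \eqref{eq:fat}, (M4) and (M3), the family of all opening cycles has mass at least $(2\sigma)^r$.
Applying Step~2 $n_c$ times gives a family at the end of the round with mass at least
\[
(q/4)^{n_c}(2\sigma)^r>\sigma^{-2r}(2\sigma)^r=(2/\sigma)^r.
\]
This contradicts (M1) and \eqref{eq:contra}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Apply Lemma~\ref{lem:round} repeatedly, starting each round where the previous one stopped.
The coder-controller is deterministic and causal, so this defines one infinite parameter path.
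A round has at most $(n_c+1)q\ell\le(2r+2)\zeta q\ell$ steps and multiplies $\|\xi\|_\infty$ by at least $1/\sigma$.
Therefore
\begin{equation}\label{eq:growth}
\limsup_{T\to\infty}\frac1T\log\|x(T)\|\ge\log\gamma_0+\frac{\log(q/4)}{(2r+2)q\ell}.
\end{equation}

Every ascent follows a complete descent, so $\sum_{k<T}\log a_k\le0$ for all $T$.
At a nominal or scaled step, $\gamma(A(k))=a_k\gamma_0$.
At a perturbed step, $\log\gamma(A(k))\le\log\gamma_0+C\sigma$.
This proves \eqref{eq:low2}.
It remains to choose $q$, $p$ and the $b_i$.

\emph{Drift.}
Take $q=8$, so that \eqref{eq:q} holds for small $\nu$.
Let $p:=\lceil C_4/\sqrt\nu\rceil$ and
\[
\log b_i:=-\chi\min\{i,\,p+1-i\},
\]
where $\chi$ is determined by $(b_1\cdots b_p)^r=1/\Gamma$.
The minima sum to at least $p^2/4$, so $\chi\le C/p^2$.
Thus $|\log b_i|\le C/p$, and the path stays in $\Theta$ for small $\nu$.
Consecutive parameter values differ by at most $C(\chi+\sigma)$, including at the junctions of slots and rounds.
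This is at most $\nu$ when $C_4$ is large and $\nu$ is small, so the path belongs to $\cD_\nu$.
Finally, $\ell=2p+L\le C/\sqrt\nu$, and \eqref{eq:growth} gives \eqref{eq:low1}.

\emph{Jumps.}
Let $p:=\lceil C_5\log\tau\rceil$, so that $\ell$ is of order $\log\tau$.
Take $q:=\lceil12\tau/\ell\rceil$ and $b_i:=\Gamma^{-1/(rp)}$.
Then \eqref{eq:q} holds for large $\tau$.
In particular $\Gamma\le\tau$ and $|\log b_i|\le1/C_5$, so the path stays in $\Theta$ when $C_5$ and $\tau$ are large.

A cycle has at most six constant pieces and hence at most six jumps.
If a round stops inside a cycle, join that incomplete cycle to the complete one before it.
This divides time into segments of length at least $12\tau$, each with at most $12$ jumps.
An interval of length $t$ therefore contains at most $24+t/\tau$ jumps, and the path belongs to $\cJ_\tau$.
For large $\tau$ we have $q\ell\le13\tau$ and $\log(q/4)\ge\frac12\log\tau$, so \eqref{eq:growth} gives \eqref{eq:low1}.

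Replacing $A_0$ by $\alpha A_0$ changes $\gamma_0$ to $\alpha\gamma_0$ and leaves $r$, $F$, $F'$ and the coordinates unchanged.
All the choices above are therefore uniform for $\alpha$ near $1$. \qed

\section{Stabilization thresholds}\label{sec:thr}
We now express the results in terms of the margin between the channel rate and the entropy.
Let $(A_*,B_*)$ be controllable with $h(A_*)=R$.
Assume that $A_*$ has distinct nonzero eigenvalues, none on the unit circle, and that $r$ of them are unstable.
Then $\gamma(A_*)=1$.
Let $\Theta$ be a sufficiently small closed ball around $[A_*\ B_*]$.
It satisfies Assumption~\ref{asm}, and \eqref{eq:gamma} gives
\begin{equation}\label{eq:hg}
r\log\gamma(A)=h(A)-R\qquad\text{on }\Theta.
\end{equation}
A path has \emph{rate margin} $\varepsilon$ if
\[
\limsup_{T\to\infty}\frac1T\sum_{k<T}h(A(k))\le R-\varepsilon.
\]

\begin{cor}\label{cor}
For this $\Theta$ there are $c,C>0$ such that the following hold for all sufficiently small $\varepsilon>0$.
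\begin{enumerate}[(i)]
\item If $\nu\le c\varepsilon^2$, one coder-controller makes the state converge exponentially to zero for all $\|x_0\|\le E_0$ and all paths in $\cD_\nu$ with rate margin $\varepsilon$.
The same holds for $\cJ_\tau$ if $\tau\ge C\varepsilon^{-1}\log(1/\varepsilon)$.
\item If $\nu\ge C\varepsilon^2$, every coder-controller has an unbounded trajectory for some $\|x_0\|\le E_0$ and some path in $\cD_\nu$ with rate margin $\varepsilon$.
The same holds for $\cJ_\tau$ if $\tau\le c\varepsilon^{-1}\log(1/\varepsilon)$.
\end{enumerate}
\end{cor}

\begin{proof}
The classes are nested, so it suffices to treat the boundary values of $\nu$ and $\tau$.
Let $g$ and $\sigma$ be as in Theorem~\ref{thm:lower}.

For (i), Theorems~\ref{thm:drift} and~\ref{thm:jump} with \eqref{eq:hg} bound the convergence exponent by $-\varepsilon/r+O(g)$.
The constants in (i) can be chosen to make $g/\varepsilon$ as small as desired, and the exponent is then negative.

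For (ii), apply Theorem~\ref{thm:lower} with $A_0=2^{-2\varepsilon/r}A_*$ and $B_0=B_*$.
In both cases $\sigma=o(\varepsilon)$.
By \eqref{eq:low2} and \eqref{eq:hg}, the average entropy of the path is at most $R-2\varepsilon+o(\varepsilon)$, so it has rate margin $\varepsilon$.
The constants in (ii) can be chosen to make $g/\varepsilon$ as large as desired.
The right-hand side of \eqref{eq:low1} is then positive.
\end{proof}

As an example, take $x(k+1)=a(k)x(k)+b(k)u(k)$ with one bit per step and $(a(k),b(k))$ near $(2,1)$.
If the parameters are known, bisecting the interval that contains the state gives $|x(T)|\le E_0\prod_{k<T}(a(k)/2)$.
Every positive rate margin then suffices, however fast the parameters vary.
If the controller does not know them, the largest drift tolerated with a small margin $\varepsilon$ is of order $\varepsilon^2$.
This remains so when the sensor measures $a(k)$ and $b(k)$ exactly.

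\section{Conclusion}\label{sec:end}
For noise-free plants satisfying Assumption~\ref{asm} and a fixed finite alphabet, an unknown time-varying model has an unavoidable worst-case cost.
It is of order $\sqrt\nu$ under slow drift and of order $(\log\tau)/\tau$ under rare jumps.
Both orders exceed the cost of the same variation when it is known.
Alternating between data collection and quantized feedback attains them, so no other deterministic architecture does better by more than a constant factor.

Several questions remain open.
We have not found the sharp constants, and repeated eigenvalues, disturbances and randomized schemes are not covered.
Our scheme for jumps uses unquantized samples at the sensor.
Finally, the lower bound uses paths whose entropy fluctuates about its average.
It does not decide whether the square-root law persists when the entropy is bounded by $R-\varepsilon$ at every step.

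\end{document}
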